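# Optimal Chordal Submodels with $d$ Fewer Edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a graphical model on a chordal graph $G$ with $n$ vertices and cliques of size at most $k$, we consider finding the chordal subgraph with exactly $d$ fewer edges that minimizes the KL-divergence. Narasimhan and Bilmes give the bound $O(nk^{2d})$ for fixed $d$. We show that the exponent can be halved and no more: for fixed $d$ and $n\ge 2k$, the number of entropy evaluations needed in the worst case is $\Theta(nk^d)$. For discrete models given by their clique tables, we solve the problem in $4^d$ times polynomially many real-arithmetic operations. This algorithm is a dynamic program that uses only minimization and addition. We prove unconditionally that every such program needs $2^{\Omega(d)}$ operations on some graphs, even for binary variables and tables of total size $2^{O(\sqrt d)}$. For Gaussian models given by their covariance matrix, the problem is W[1]-hard in $d$.

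## 1 Introduction and Preliminaries

A graphical model on a chordal graph $G$ can be simplified by removing edges, at the price of some distortion of its distribution. Kjærulff [3] removes the cheapest admissible edge repeatedly, and Deshpande, Garofalakis and Jordan [4] show how to perform such steps efficiently. However, $d$ optimal single steps need not remove an optimal set of $d$ edges. We call the problem of finding the best chordal subgraph with exactly $d$ fewer edges the *$d$-deletion problem*.

Narasimhan and Bilmes [1, §5.1], [2] treat this problem by dynamic programming on a separator tree. Their configurations list the edges missing from a clique or separator, which leads to the bound $O(nk^{2d})$. We know of no later improvement. Ordyniak and Szeider [5] study bounded numbers of arc deletions in Bayesian networks, but there no chordality has to be maintained.

How far the bound can be improved depends on how the model is given. If it is accessed through the entropies of its marginals, we show that the correct exponent of $k$ for fixed $d$ is exactly $d$.

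If it is given by discrete clique tables, the input already has size at least $2^k$, and the question is the remaining dependence on $d$. Since $k^{2d}\le (2d)!\,e^k$, listing missing edges costs a factor $d^{O(d)}$. Our main algorithm reduces this factor to $4^d$. It works with small edge cuts of $G$, each of which can be recovered from one of its edges by at most $d$ binary choices. Its recurrence descends from those for treewidth [6, 7] and for learning chordal Markov networks [8]. The new step is to show that every solution can be assembled from cuts of this kind.

Section 2 fixes notation. Sections 3 and 4 develop the cuts, and Section 5 gives the algorithms. Section 6 proves three lower bounds: one on entropy evaluations, one for Gaussian models, and one for $(\min,+)$-circuits. Section 7 collects the results.

## 2 Notation and Terminology

Throughout, $G=(V,E)$ is chordal, $n=|V|$, $k$ is the size of a largest clique, and $1\le d\le |E|$. A vertex set is *complete* if its elements are pairwise adjacent; this includes the empty set. It is *connected* if it is nonempty and induces a connected graph. We write $N_H(U)$ for the set of vertices outside $U$ that have a neighbor in $U$ in the graph $H$. When no graph is named, these notions refer to $G$.

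We fix a clique-tree $T=(\mathcal K,\mathcal S)$ of $G$, allowing empty edge labels if $G$ is disconnected. It has at most $n$ nodes, and every minimal separator is the label of one of its edges. We use the following standard facts [9, 10, 11].

**Lemma 1.** *Let $H$ be a chordal graph.*

1. *If some connected sets of $H$ pairwise intersect or are joined by an edge, then one maximal clique meets all of them. In particular, if $S$ is complete in $H$, $U$ is connected in $H$ and $S\subseteq N_H(U)$, then some vertex of $U$ is adjacent to all of $S$.*
2. *Every cycle of $H$ is a sum modulo 2 of triangles on its own vertices.*
3. *If $H'$ is chordal and $V(H)\cap V(H')$ is complete in both graphs, then $H\cup H'$ is chordal.*
4. *$H-uv$ is chordal if and only if the edge $uv$ lies in exactly one maximal clique. Every chordal spanning subgraph of $H$ can be reached through chordal graphs by deleting one edge at a time.*

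Let $\varphi$ be a real function on the complete sets of $G$, with $\varphi(\emptyset)=0$. Define $\mu$ by $\varphi(C)=\sum_{J\subseteq C}\mu(J)$. For a chordal subgraph $H$, put
$$f(H)=\sum_{J\text{ complete in }H}\mu(J).$$
In the situation of Lemma 1(3), with $S$ the set of common vertices,
$$f(H\cup H')=f(H)+f(H')-\varphi(S).\tag{1}$$
Hence $f(H)$ is the sum of $\varphi$ over the nodes of a clique-tree of $H$, minus its sum over the edge labels.

Suppose that $P$ factors over $G$ and that $\varphi(C)$ is the entropy of $X_C$. For spanning $H$, let $P_H$ be the best approximation to $P$ that factors over $H$. Then $D(P\|P_H)=f(H)-f(G)$, and we call this the *loss* of $H$.

Our algorithms work for arbitrary $\varphi$, so they also cover scores that penalize the number of parameters. Evaluating $\varphi$, and adding or comparing its values, count as single operations.

Two edges of $G$ are *linked* if they lie in a common triangle of $G$. A set of edges is *linked* if it is connected under this relation. Every edge set splits into maximal linked subsets, which we call its *link-components*.

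## 3 Blocks and anchors

A subproblem consists of a complete set $S$ and a set $U$ that is to be attached to the rest of the solution only through $S$. The set $S$ need not separate $G$, so some edges may have to be deleted to make this possible.

**Definition 1.** *A* block *is a pair $(S,U)$ of disjoint sets such that $S$ is complete, $U$ is connected and $S\subseteq N(U)$. Its* cut *is the set of edges between $U$ and $V\setminus(S\cup U)$. The block is* closed *if its cut is empty, and* open *otherwise.*

Even a tree can have $n^{\Omega(d)}$ blocks with cuts of size $d$. We therefore require the far side of the cut to be connected as well.

**Definition 2.** *An* anchor *of $(S,U)$ is a connected set $Q$, disjoint from $S\cup U$, such that $N(U)\subseteq S\cup Q$ and $S\subseteq N(Q)$. A block is* anchored *if it has an anchor.*

The cut of an anchored block consists of all edges between $U$ and $Q$. A block is anchored exactly when some component of $G-(S\cup U)$ is an anchor, so this can be tested in polynomial time.

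**Lemma 2.** *The cut of an open anchored block is linked.*

*Proof.* Suppose that $F$ is a link-component of the cut and that some cut edge $e'$ lies outside $F$. Join an edge of $F$ to $e'$ by a path in $U$ and a path in $Q$. The resulting cycle contains exactly one edge of $F$.

A triangle of $G[U\cup Q]$ contains either no cut edge or two linked ones, and so it contains an even number of edges of $F$. This contradicts Lemma 1(2). $\square$

Put $\beta=\min\{2^k,\binom{k+d}{d}\}$.

**Lemma 3.** *The open anchored blocks with at most $d$ cut edges can be listed in time $2^d\beta\,n^{O(1)}$.*

*Proof.* Let $(S,U)$ be such a block, with anchor $Q$. Apply Lemma 1(1) to $U$, $Q$ and the singletons of $S$. We obtain a cut edge $uq$, with $u\in U$, such that $S\cup\{u,q\}$ is complete. We try all pairs $(u,q)$.

There are at most $n2^k$ choices for $S$, since it lies in a maximal clique. For the other bound, note that each common neighbor of $u$ and $q$ outside $S$ gives a further cut edge. So the indicator string of $S$ within the common neighborhood has at most $k$ ones and at most $d$ zeros. Padding it to exactly $k$ ones and $d$ zeros is injective, which leaves at most $\binom{k+d}{d}$ choices.

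Given $u$, $q$ and $S$, label $u$ *in* and $q$ *out*. While some unlabelled vertex outside $S$ is adjacent to both ends of an in–out edge, branch on its label. Either label creates a new in–out edge. We abandon a branch once it has more than $d$ such edges, so there are at most $2^d$ branches.

Consider the branch that labels a vertex *in* exactly when it belongs to $U$. All its in–out edges are cut edges. When it stops, it has found every cut edge linked to one already found. By Lemma 2 it has found the whole cut. Deleting $S$ and the cut leaves $U$ as the component of $u$.

Finally, we discard the candidates that are not blocks of the required kind. $\square$

## 4 Decompositions of blocks

For each block $(S,U)$ we fix a vertex $u\in U$, called its *pivot*. If the block is open, $u$ is an end of a cut edge. If it is closed, $u$ is adjacent to all of $S$, which is possible by Lemma 1(1).

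For a complete set $\Omega$ and a set $X$ disjoint from it, let
$$\mathcal R(\Omega,X)=\{(\Omega\cap N(R),R): R\text{ is a component of }G[X]\}.$$

**Definition 3.** *A* move *at $(S,U)$ consists of a complete set $\Omega$ and a collection of blocks, called its* parts. *It has one of two forms.*

1. **[Pivot]** *$\Omega=S\cup\{u\}$, and the parts are $\mathcal R(\Omega,U\setminus\{u\})$.*
2. **[Split]** *$\Omega=S\cup S'$, where $(S',U')$ is a block with $u\in U'\subseteq U$, $S'\subseteq S\cup U$ and $S\not\subseteq S'$. The parts are $(S',U')$ and the members of $\mathcal R(\Omega,U\setminus(S'\cup U'))$.*

If the parts are $(S_i,U_i)$, then each $S_i\subseteq\Omega$ and the sets $U_i$ partition $U\setminus\Omega$. The quantity $|S\cup U|+|U|$ is strictly smaller for every part.

Let $\mathcal C$ be the smallest family that contains

- the closed anchored blocks,
- the blocks $(\emptyset,U)$ with $U$ a component of $G$, and
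- the parts of the pivot move at each of its members.

All members of $\mathcal C$ are closed. In a closed anchored block, $S$ is a minimal separator and $U$ is a component of $G-S$, so there are at most $n^2$ such blocks. Repeated pivot moves from one block produce at most $n$ blocks, since no vertex is a pivot twice. Thus $\mathcal C$ can be listed in polynomial time.

Let $\mathcal B_d$ consist of $\mathcal C$ and the blocks of Lemma 3.

**Definition 4.** *A chordal spanning subgraph $H$ of $G$ is* $d$-local *if every link-component of $E\setminus E(H)$ has at most $d$ edges. A block $(S,U)$* fits *$H$ if $S$ is complete in $H$ and $N_H(U)\subseteq S$.*

Every solution of the $d$-deletion problem is $d$-local. The next lemma shows that it can be taken apart without leaving $\mathcal B_d$.

**Lemma 4.** *Suppose that $H$ is $d$-local and that $(S,U)\in\mathcal B_d$ fits $H$. Then there is a move at $(S,U)$ such that $\Omega$ is complete in $H$, and every part belongs to $\mathcal B_d$ and fits $H$.*

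*Proof.* First, every anchored block that fits $H$ belongs to $\mathcal B_d$. Indeed, its cut is missing from $H$, and is empty or linked by Lemma 2.

Let $Q$ be an anchor of $(S,U)$ if the block is open, and let $Q=\emptyset$ if it is closed. In both cases the choice of pivot gives
$$N(U)\subseteq S\cup Q,\qquad Q\cup\{u\}\text{ is connected},\qquad S\subseteq N(Q\cup\{u\}).\tag{2}$$
Let $Y$ be the set of vertices of $U$ that are adjacent in $H$ to all of $S$.

*Case 1: $u\in Y$.* Take the pivot move. Then $\Omega$ is complete in $H$, and the parts fit $H$ because $N_H(U)\subseteq S$. If the block is closed, the parts lie in $\mathcal C$. If it is open, then $\Omega\subseteq N(Q)$, and $Q$ is an anchor of every part.

*Case 2: $u\notin Y$.* Let $W$ be the component of $H[U\setminus Y]$ that contains $u$. Put
$$S'=N_H(W)\subseteq S\cup Y,\qquad Z=S\setminus S',\qquad \Omega=S\cup S'.$$
If $Z$ were empty, Lemma 1(1) applied to $H$ would give a vertex of $W$ in $Y$. So there is some $s\in Z$.

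Any two vertices of $S'\cap Y$ are adjacent in $H$. Otherwise, take a shortest path of $H$ between them with interior in $W$. Together with $s$, it would form a chordless cycle of length at least four. Hence $\Omega$ is complete in $H$.

The block $(S',W)$ need not be anchored, so we enlarge $W$. The set $Z\cup Q$ is connected in $G$ and avoids $S'\cup W$. Define

- $Q'$ as the component of $G-(S'\cup W)$ that contains $Z\cup Q$;
- $U'$ as the component of $G-(S'\cup Q')$ that contains $W$.

Since $N(U)\subseteq S\cup Q\subseteq S'\cup Q'$, we have $U'\subseteq U$. Also $S'\subseteq N(U')\subseteq S'\cup Q'$, and every vertex of $S'$ is adjacent to $s\in Q'$. So $(S',U')$ is a block with anchor $Q'$, and it defines a split move.

This block fits $H$. An edge of $H$ from $U'$ to $Q'$ would have to start in $W$, because $N(Q')\subseteq S'\cup W$. But $N_H(W)=S'$, so there is no such edge.

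It remains to consider a component $R$ of $G[U\setminus(S'\cup U')]$. Its neighbors in $H$ lie in $\Omega$, since $N_H(U)\subseteq S$ and $N_H(U')\subseteq S'$. So the corresponding part fits $H$.

The set $Q\cup U'$ is disjoint from $\Omega\cup R$, and it is connected by (2). Its neighborhood contains $S$ by (2), and contains $S'$ because $S'\subseteq N(U')$. Finally, $N(R)\subseteq\Omega\cup Q\cup U'$. Thus $Q\cup U'$ is an anchor of this part. $\square$

## 5 Optimizing over chordal subgraphs

### 5.1 A single-exponential algorithm

Lemma 4 leads to Algorithm 1. In it, $j$ counts the retained edges that have an end in $U$.

```
Algorithm 1: Optimization over anchored blocks
  Data: A chordal graph G, an integer d and a function φ.
  Result: For each number of edges, the best chordal subgraph found.
  List B_d and set all entries of table to +∞;
  for each (S,U) in B_d, in increasing order of |S ∪ U| + |U|, do
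      for each move at (S,U) whose parts (S_i,U_i) all lie in B_d do
          c ← |Ω|(|Ω|−1)/2 − |S|(|S|−1)/2;
          for j = 0, ..., |E| do
              x ← min of Σ_i table[S_i,U_i,j_i] subject to Σ_i j_i = j − c;
              table[S,U,j] ← min(table[S,U,j], φ(Ω) − φ(S) + x);
  Combine the tables of the blocks (∅,U), U a component of G, in the same way.
```

**Theorem 5.** *Algorithm 1 runs in time $4^d\beta^2n^{O(1)}$. For every $d$-local $H$, it finds a chordal spanning subgraph $H^*$ with $|E(H^*)|=|E(H)|$ and $f(H^*)\le f(H)$. In particular, it solves the $d$-deletion problem.*

*Proof.* A split move is determined by its part $(S',U')$, so each block has at most $|\mathcal B_d|+1$ relevant moves. The minimum over the $j_i$ is computed in polynomial time by adding one part at a time. The time bound now follows from Lemma 3.

We claim that every finite entry $\mathsf{table}[S,U,j]$ equals $f(H')-\varphi(S)$ for some chordal subgraph $H'$ on $S\cup U$ in which $S$ is complete and exactly $j$ edges meet $U$. Inductively, take such graphs $H_i$ for the parts of the minimizing move. Glue each one along $S_i$ to the complete graph on $\Omega$. By Lemma 1(3) the result $H'$ is chordal, and by (1),
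$$f(H')-\varphi(S)=\varphi(\Omega)-\varphi(S)+\sum_i\bigl(f(H_i)-\varphi(S_i)\bigr).\tag{3}$$
This proves the claim, and $H'$ can be recovered by tracing back.

Conversely, let $(S,U)\in\mathcal B_d$ fit a $d$-local graph $H$. The move of Lemma 4 expresses $H[S\cup U]$ as exactly such a gluing of the graphs $H[S_i\cup U_i]$. By (3) and induction, the entry with the matching edge count is at most $f(H[S\cup U])-\varphi(S)$. The blocks given by the components of $G$ all fit $H$, which completes the proof. $\square$

**Corollary 6.** *For a discrete model given by its clique tables, with at least two states per variable, the $d$-deletion problem can be solved with $4^d$ times polynomially many arithmetic operations and logarithms.*

*Proof.* Some table has at least $2^k\ge\beta$ entries, and each required entropy is obtained by marginalizing one table. $\square$

The problem is therefore polynomial whenever $d$ is logarithmic in the size of the tables. Theorem 5 also applies to subgraphs that miss many more than $d$ edges, as long as each link-component of the missing edges has at most $d$.

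### 5.2 A fixed number of edges

For fixed $d$, a different use of link-components gives the best exponent.

For $F\subseteq E$, let $\mathcal K(F)$ be the set of maximal cliques of $G$ that contain an edge of $F$. If $F$ is linked, then $\mathcal K(F)$ is a subtree of $T$. It is a clique-tree of the graph $G_F$ induced on the union of its nodes.

A *piece* is a nonempty linked set $F$ such that $G-F$ is chordal. We write $\Delta(F)=f(G-F)-f(G)$.

**Lemma 7.** *A nonempty linked set $F$ is a piece if and only if $G_F-F$ is chordal, and then $|\mathcal K(F)|\le|F|$. For arbitrary $F\subseteq E$, the graph $G-F$ is chordal if and only if $F$ is a union of pieces $F_i$ with pairwise disjoint subtrees $\mathcal K(F_i)$. In that case $\Delta(F)=\sum_i\Delta(F_i)$.*

*Proof.* Let $F$ be a union of linked sets $F_i$ with disjoint subtrees. Cut $T$ at every edge that is not inside one of these subtrees. The label of such an edge contains no edge of $F$. So $G-F$ is obtained by gluing intact cliques and the induced subgraphs $G_{F_i}-F_i$ along complete sets. Hence $G-F$ is chordal exactly when every $G_{F_i}-F_i$ is. The case of a single linked set characterizes the pieces. No complete set of $G$ contains edges of two of the $F_i$, so $\Delta$ is additive by the definition of $f$.

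Now suppose that $G-F$ is chordal, and take two edges of $F$ in one clique. If they share an end, they are linked. Otherwise one of the four edges between them is also in $F$, since these four would form a chordless cycle. That edge is linked to both. So the link-components of $F$ have disjoint subtrees, and the previous paragraph shows that they are pieces.

Finally, delete a piece one edge at a time, as in Lemma 1(4). A maximal clique of $G$ stays maximal until it loses an edge, and each deleted edge lies in only one current maximal clique. Hence $|\mathcal K(F)|\le|F|$. $\square$

**Theorem 8.** *For fixed $d$, the $d$-deletion problem can be solved with $O(nk^d)$ evaluations of $\varphi$. For $d\ge2$, the total time is also $O(nk^d)$, given constant-time dictionary lookups.*

*Proof.* In time $O(nk^2)$, list the maximal cliques that contain each edge. By Lemma 7, we may ignore edges that lie in more than $d$ of them. At most $nk$ edges remain, and each is linked to at most $2dk$ others. So there are $O(nk^d)$ linked sets $F$ of at most $d$ remaining edges, and they can be listed within that bound.

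We test and evaluate each $F$ in constant time. Discard it if $|\mathcal K(F)|>d$. Otherwise try every order of deleting $F$ from $G_F$, maintaining a clique-tree as in [12]. An edge $uv$ can be deleted when it lies in a unique node $C$. The update has three steps.

1. Replace $C$ by the adjacent nodes $C\setminus\{u\}$ and $C\setminus\{v\}$.
2. Attach each old neighbor to one of these that contains its edge label.
3. Contract any tree edge whose label has the same size as one of its ends.

The deletion changes $f$ by
$$\varphi(C\setminus\{u\})+\varphi(C\setminus\{v\})-\varphi(C)-\varphi(C\setminus\{u,v\}).$$
We store the sizes of the labels. Each node, and each argument of $\varphi$, is stored as a maximal clique of $G$ minus at most $2d$ vertices. All steps then take constant time.

It remains to choose pieces with disjoint subtrees and $d$ edges in total. Root $T$. For $j\le d$, let $a[K,j]$ be the least total $\Delta$ of such a family with $j$ edges that lies at or below the node $K$.

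Either $K$ is unused, or it is the top node of a chosen subtree. Let $\tau$ be $\{K\}$ in the first case and that subtree in the second. The remaining budget is divided among the children of nodes of $\tau$ that lie outside $\tau$.

At most $d$ children receive a positive budget, and fewer than $d$ children lie in $\tau$. By an exchange argument, it suffices to retain, for each node and each $j\ge1$, the $2d$ children with the smallest $a[\cdot,j]$. Each piece is then processed in constant time. $\square$

## 6 Lower bounds

The first two bounds use the same graph. It has a complete set $L$ of $k-1$ vertices, and $n-k+1\ge d+1$ further vertices, called *pages*, each adjacent to exactly $L$.

If an edge within $L$ is deleted, chordality allows at most one page to stay adjacent to both its ends. This takes more than $d$ deletions in total. The solutions are therefore exactly the graphs in which each page $z$ loses its edges to some set $A_z\subseteq L$, with $\sum_z|A_z|=d$. The loss is
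$$\sum_z I(X_z;X_{A_z}\mid X_{L\setminus A_z}).\tag{4}$$

### 6.1 Entropy evaluations

We hide one dependent set in a uniform matroid, a device familiar from matroid oracle bounds [13].

**Theorem 9.** *Let $1\le d\le k-2$ and $n\ge k+d$. Consider a randomized algorithm that accesses a discrete model, with unrestricted finite alphabets, only through entropies of sets of variables. Suppose that, with probability at least $2/3$, it returns a solution whose loss is optimal or less than twice the optimum. Then in the worst case its number of evaluations is at least*
$$\frac23(n-k+1)\binom{k-1}{d}-1.$$

*Proof.* Let $r=k-d$, and let $\mathbb F$ be a finite field with more than $2^n$ elements. Choose Vandermonde vectors $t_v\in\mathbb F^r$ for $v\in V$, so that any $r$ of them are independent.

Let $Y\in\mathbb F^r$ and $W_a\in\mathbb F$, for $a\in L$, be independent and uniform. Put $W_z=\sum_{a\in L}W_a$ for each page $z$, and
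$$X_v=(\langle t_v,Y\rangle,W_v).$$
Each page is a function of $X_L$, so this *base model* factors over $G$. In units of $\log|\mathbb F|$, the term of $z$ in (4) is $0$ if $A_z=\emptyset$, is $1$ if $0<|A_z|<d$, and is $2$ if $|A_z|=d$. So every solution has loss at least $2$.

For a page $z$ and a $d$-set $A\subseteq L$, define a *modified model* by replacing $t_z$. The new vector lies in the hyperplane spanned by the $r-1$ vectors of $L\setminus A$, and in no other hyperplane spanned by $r-1$ of the remaining vectors. It exists because the fewer than $2^n$ other hyperplanes meet this one in proper subspaces, which cannot cover it.

Exactly one set changes its rank, and hence its entropy, namely $(L\setminus A)\cup\{z\}$. The solution $A_z=A$ now has loss $1$, and every other solution still has loss at least $2$.

Fix the random choices of an algorithm that makes at most $t$ evaluations, and run it on the base model. It behaves identically on every modified model whose special set it does not evaluate. It therefore succeeds on at most $t+1$ of the $(n-k+1)\binom{k-1}{d}$ modified models. Averaging over the random choices gives the bound. $\square$

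### 6.2 Gaussian models

A Gaussian model has a description of polynomial size even when $k$ is large. Corollary 6 has no analogue for such models unless FPT = W[1].

**Theorem 10.** *For Gaussian models given by a rational positive definite covariance matrix, the $d$-deletion problem is W[1]-hard with parameter $d$.*

*Proof.* We reduce from $d$-Clique, which is W[1]-hard [14]. Let $\Gamma$ have vertex set $L$ and adjacency matrix $M$, with $|L|\ge d\ge2$. Use $d+1$ pages and put $\varepsilon=1/(10|L|^3)$.

Let $X_L$ have the positive definite precision matrix $I+\varepsilon M$. Let each $X_z$ be $\sum_{a\in L}X_a$ plus independent standard Gaussian noise. The covariance matrix is rational and can be computed in polynomial time.

By (4), the loss is $\frac12\ln\Pi$, where
$$\Pi=\prod_z\bigl(1+y(A_z)\bigr),\qquad y(A)=\mathbf 1^{\mathsf T}(I+\varepsilon M_A)^{-1}\mathbf 1 .$$
Let $e(A)$ be the number of edges of $\Gamma[A]$. For $|A|\le d$ we have $\|M_A\|\le d$. The eigenvalue bound and the geometric series give
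$$y(A)\ge(1-\varepsilon d)|A|,\qquad \bigl|y(A)-|A|+2\varepsilon e(A)\bigr|\le2\varepsilon^2d^3\le\varepsilon/5.$$

If two pages lose edges, then $\Pi\ge1+(1-\varepsilon d)d+(1-\varepsilon d)^2>1+d$. If only one does, then $\Pi=1+y(A)$ with $|A|=d$. Hence some solution has
$$\Pi\le1+d-\varepsilon\bigl(d(d-1)-1\bigr)$$
if and only if $\Gamma$ has a clique of size $d$. $\square$

### 6.3 Dynamic programs

**Definition 5.** *A* $(\min,+)$-circuit *for $(G,d)$ is a circuit whose inputs are values $\varphi(C)$ or $-\varphi(C)$, and whose other gates take the minimum or the sum of two earlier gates. Its size is its number of gates, including the inputs. It is* correct *for a class of models if, given the entropies of any of them, it outputs the least $f(H)$ over all solutions $H$.*

The circuit may depend on $G$ and $d$ in any way. Algorithm 1 is such a circuit, and so is the dynamic program of [1] for this problem.

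Lower bounds for circuits of this kind go back to Jerrum and Snir [15]. Our proof uses two further known ideas: Srebro's encoding of weights by small parity biases [16], and the counting of vertex covers used by Razgon [17] and by Bova, Capelli, Mengel and Slivovsky [18].

**Theorem 11.** *For every sufficiently large $d$ there is a chordal graph $G$, with at most $3d$ vertices and cliques of size at most $\sqrt d$, such that every $(\min,+)$-circuit for $(G,d)$ that is correct for strictly positive binary models has size $2^{\Omega(d)}$.*

*Proof.* There is a constant $\gamma>0$ with the following property [19]. For every large even $m$, some 3-regular graph $\Gamma$ on $m$ vertices has at least $\gamma m$ edges leaving each vertex set of size between $m/3$ and $2m/3$. Let $\mathcal X\subseteq\{0,1\}^m$ be the set of all vertex covers of $\Gamma$.

*Step 1: the graph.* Put $s=\lceil\sqrt m\rceil$. Color $\Gamma$ properly with four colors, and divide the color classes into at most $s+4$ groups, each of size at most $s$.

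Form a clique on vertices $a_0,\dots,a_s$ and a set $B$ that has one vertex for each group. If $x$ is the $i$-th member of the group of $b\in B$, where $1\le i\le s$, put $e_x=\{b,a_i\}$. For each edge $xy$ of $\Gamma$, add a vertex $p_{xy}$ adjacent to exactly $e_x\cup e_y$.

The resulting graph $G_0$ is chordal, has $O(m)$ edges, and has cliques of size at most $2s+5$. Choose $m=\Theta(d)$ so that $|E(G_0)|\le d$ and $2s+5\le\sqrt d$. Let $G$ be $G_0$ together with $d$ isolated edges. Since $G_0$ has no more vertices than edges, $G$ has at most $3d$ vertices. Every chordal spanning subgraph of $G_0$ extends to a solution by deleting a suitable number of the isolated edges.

*Step 2: the weights.* For weights $w\ge0$ on the nonempty complete sets, let $\varphi_w(C)=-\sum_{J\subseteq C}w(J)$. Minimizing the corresponding $f$ means maximizing the total weight of the complete sets of $H$.

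Put $\Lambda=2m$, and let $w_0$ take the value

- $0$ on edges within $B$;
- $2\Lambda$ on the edges $a_0b$ with $b\in B$;
- $\Lambda$ on all other edges;
- $1$ on the triangles $\{p_{xy}\}\cup e_x$ and $\{p_{xy}\}\cup e_y$;
- $0$ on all other sets.

All solutions have the same number of edges. So, up to a constant, the weight of $H$ is
$$\Lambda\cdot\#\{\text{edges }a_0b\}-\Lambda\cdot\#\{\text{edges within }B\}+\#\{\text{weighted triangles}\}.$$
If $H$ lacks some edge $a_0b$ or has an edge within $B$, this is at most $\Lambda(|B|-1)+3m=\Lambda|B|+m$.

Otherwise each $p_{xy}$ lies in at most one weighted triangle of $H$. Two would give a chordless 4-cycle through $p_{xy}$, $a_0$ and two distinct vertices of $B$. The value is then at most $\Lambda|B|+3m/2$. Equality forces $X(H)=\{x:e_x\in E(H)\}$ to be a vertex cover.

Every vertex cover $X$ occurs with equality. Keep the clique on $a_0,\dots,a_s$, the edges $a_0b$, and the edges $e_x$ for $x\in X$. Then join each $p_{xy}$ to both ends of one retained edge among $e_x,e_y$. This graph is built by adding simplicial vertices, so it is chordal.

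Thus the sets $X(H)$, for the solutions $H$ that are optimal for $w_0$, are exactly the members of $\mathcal X$.

*Step 3: from entropies to weights.* For any $w\ge0$ and small $\varepsilon>0$, give each maximal clique $K$ the table
$$P_\varepsilon(\xi_K)=2^{-|K|}\Bigl(1+\varepsilon\sum_{\emptyset\ne J\subseteq K}\sqrt{w(J)}\prod_{v\in J}\xi_v\Bigr),\qquad \xi_v\in\{-1,1\}.$$
The marginal on any $C\subseteq K$ is given by the same formula with $C$ in place of $K$. So the tables are consistent, and they define a strictly positive model on $G$.

We have $(1+t)\ln(1+t)=t+t^2/2+O(t^3)$, and the parity functions are orthonormal. The entropies are therefore
$$h_\varepsilon(C)=h_0(C)+\tfrac12\varepsilon^2\varphi_w(C)+O(\varepsilon^3),\qquad h_0(C)=|C|\ln2.$$

A circuit computes the minimum of finitely many linear forms. To *prune* it at an input, we delete each wire that enters a min-gate and carries a value larger than that gate's. The pruned circuit produces exactly the forms that are minimal at this input.

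Take a correct circuit and prune it at $h_0$, where all solutions tie. Letting $\varepsilon\to0$ shows that the pruned circuit computes the optimum for $\varphi_w$, for every $w\ge0$. Now prune it again at $\varphi_{w_0}$.

Let $\psi_x(C)$ be $1$ if $e_x\subseteq C$, and $0$ otherwise. For small $z\in\mathbb R^m$, the function $\varphi_{w_0}+\sum_xz_x\psi_x$ still comes from nonnegative weights. Its optimum is attained among the forms, and among the solutions, that are optimal at $z=0$. By Step 2, the surviving forms $\ell$ satisfy
$$\min_\ell\sum_xz_x\,\ell(\psi_x)=\min_{X\in\mathcal X}\sum_{x\in X}z_x .$$
By homogeneity this holds for all $z$. So the vectors $(\ell(\psi_x))_x$ have the same convex hull as $\mathcal X$. They are integer vectors, and hence they form exactly the set $\mathcal X$.

*Step 4: rectangles.* Replace each input of the pruned circuit by its integer vector, each min-gate by a union, and each sum-gate by a sumset. Gate $g$ then produces a nonempty set $A_g\subseteq\mathbb Z^m$, and the output produces $\mathcal X$.

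Let $I_g$ be the set of coordinates on which $A_g$ is not constant, and put
$$B_g=\{b\in\mathbb Z^m:A_g+b\subseteq\mathcal X\}.$$
Since $\mathcal X\subseteq\{0,1\}^m$, the set $B_g$ is constant on $I_g$. At the output $I_g$ contains all $m$ coordinates, and at an input it is empty.

Given $X\in\mathcal X$, descend from the output, maintaining $X\in A_g+B_g$.

- At a sum-gate, this holds for both children, and $I_g$ is the union of their coordinate sets. Choose the child with the larger set.
- At a min-gate, choose a child $g'$ with $X\in A_{g'}+B_g$. The invariant is kept because $B_g\subseteq B_{g'}$.

Stop at the first step from $g$ to $g'$ with $|I_{g'}|\le2m/3$. If $g$ is a sum-gate, put $R=A_{g'}+B_{g'}$ and $I=I_{g'}$. If it is a min-gate, put $R=A_{g'}+B_g$ and choose $I_{g'}\subseteq I\subseteq I_g$ with $|I|=\lfloor2m/3\rfloor$.

In both cases $X\in R\subseteq\mathcal X$ and $m/3\le|I|\le2m/3$. The first summand of $R$ is constant outside $I$, and the second is constant on $I$. So $R$ is a *rectangle*: combining one member on $I$ with another outside $I$ gives a member. There is at most one such $R$ for each wire, and together they cover $\mathcal X$.

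*Step 5: counting.* Fix one of these rectangles $R$. At least $\gamma m/5$ pairwise disjoint edges of $\Gamma$ leave $I$. Each has an end that belongs to every member of $R$, since otherwise two members could be combined to leave that edge uncovered. So at least $\gamma m/5$ specified vertices belong to every member of $R$.

Pass to complements, which are independent sets. In a graph of maximum degree at most 3, a uniformly random independent set avoids a given vertex $v$ with probability at most $8/9$. This is because the map that adds $v$ and removes its neighbors is at most 8-to-1 on the sets that avoid $v$.

Conditioning on avoiding a vertex amounts to deleting it. Applying the bound successively gives $|R|\le(8/9)^{\gamma m/5}|\mathcal X|$. The circuit therefore has at least $(9/8)^{\gamma m/5}$ wires, and so $2^{\Omega(d)}$ gates. $\square$

## 7 Results

Table 1 compares the bounds. In its second row, factors polynomial in the size of the tables are omitted.

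| Model given by | From [1, 2] | Upper bound here | Lower bound here |
|---|---|---|---|
| Entropy evaluations ($d$ fixed, $n\ge2k$) | $O(nk^{2d})$ | $O(nk^d)$ | $\Omega(nk^d)$ |
| Discrete clique tables | $d^{O(d)}$ | $4^d$ | $2^{\Omega(d)}$ for $(\min,+)$-circuits |
| Gaussian covariance matrix | polynomial for fixed $d$ | polynomial for fixed $d$ | W[1]-hard |

Table 1: Complexity of the $d$-deletion problem

For dynamic programs, the bounds combine into one formula. Consider the chordal graphs with at least $d$ edges, at most $3(k+d)$ vertices and cliques of size at most $k$. Let $\sigma(k,d)$ be the largest size, over these graphs, of a smallest $(\min,+)$-circuit that is correct for all discrete models.

**Corollary 12.** *For sufficiently large $k$ and all $1\le d\le k^2$,*
$$\log\sigma(k,d)=\Theta\bigl(d\log(2+k/d)\bigr).$$

*Proof.* The upper bound follows from Theorem 5 and the inequalities $k+d\le\binom{k+d}{d}\le(e(1+k/d))^d$.

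If $d\le k/3$, take $n=k+d$ in the construction of Theorem 9. A correct circuit must read the special set of every modified model, since that is the only entropy that changes when the optimal loss falls from $2$ to $1$. So it has at least $\binom{k-1}{d}\ge((k-1)/d)^d$ inputs.

If $k/3<d\le k^2$, then $\log(2+k/d)$ is bounded and $\sqrt d\le k$, so Theorem 11 applies. $\square$

We have not shown that the base $4$ is optimal. Theorem 11 also does not exclude faster algorithms that use operations other than minimization and addition.
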